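\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\eqf}{eqf}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Computing Optimal Tolls in Routing Games with a Near-Optimal Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \paragraph{Abstract.}
How many queries does it take to find optimal tolls in a nonatomic routing game whose latency functions are unknown polynomials of bounded degree? A query sets tolls, and is answered with the equilibrium flow and its total latency. Barman, Bhaskar and Swamy gave a polynomial bound of high degree. We show that $O(m\log(\rho\log U))$ queries suffice on every network, where $m$ is the number of edges, $\rho$ is the ratio of the total demand to the smallest demand, and $\log U$ bounds the bit length of the numbers in the game. The bound does not depend on the desired accuracy, and it is optimal up to a factor of $O(\log m)$. For a single commodity, and for linear latencies on acyclic networks, we give upper and lower bounds that agree up to a constant factor.}

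\vspace{2em}

\section{Introduction and Preliminaries}

A nonatomic routing game consists of a directed graph $G=(V,E)$ with $m\ge 2$ edges, a latency function $l_e$ on each edge, and $k$ commodities, the $i$th of which sends $d_i$ units from $s_i$ to $t_i$. We identify a flow with its vector of edge loads. The flows routed on simple paths form the polytope
\[
P=\sum_{i=1}^k d_i\,\conv\{\chi_Q : Q \text{ is a simple $s_i$-$t_i$ path}\}\subset\R^E .
\]
The total latency of a flow $f$ is $\cost(f,l)=\sum_e f_e l_e(f_e)$.

Under tolls $\tau\in\R^E_+$, a flow $f$ is an equilibrium if every commodity uses only paths that are shortest for the lengths $l_e(f_e)+\tau_e$. For the latency functions considered here, the equilibrium $\eqf(l,\tau)$ is the unique minimizer over $P$ of $\Phi(f)+\tau\cdot f$, where $\Phi(f)=\sum_e\int_0^{f_e}l_e$. Tolls are \emph{$\epsilon$-optimal} if the total latency of their equilibrium exceeds the minimum by at most $\epsilon$, and \emph{optimal} if this holds with $\epsilon=0$. If $g$ minimizes the total latency, the marginal-cost tolls $g_el_e'(g_e)$ are optimal. Both facts are classical~\cite{BMW}.

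We work in the query model of~\cite{BBS}, which extends that of~\cite{BLSS}. The graph and the commodities are given. The true latency functions $l^*$ are hidden, and are \emph{standard degree-$r$ polynomials}: they have degree at most $r$, their coefficients are multiples of $1/U$ in $[0,U]$ for a given integer $U$, and their linear coefficients are positive. As in those papers $r\ge1$ is a constant, and our $O(\cdot)$ notation may depend on it. By rescaling we take the demands to be positive integers, and we set
\[
D=\sum_i d_i,\qquad \rho=D/\min_i d_i .
\]
Replacing $U$ by a multiple, we assume that $U$ is even and $U\ge 2mD$.

A query is a toll vector $\tau\ge0$. An \emph{exact} oracle answers with $\eqf(l^*,\tau)$ and its total latency. An \emph{$\eta$-accurate} oracle may err by $\eta$ in each of these $m+1$ numbers. By~\cite[Lemma 3.5]{BLSS}, the approximate-equilibrium oracle used in~\cite{BBS,BLSS} is $\eta$-accurate when its tolerance is $\eta^2U^{-O(1)}$. Two vectors of latency functions are \emph{equivalent} if their exact oracles agree on every query. Since optimal tolls exist, equivalent latency functions have the same $\epsilon$-optimal tolls for every $\epsilon\ge0$.

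Barman, Bhaskar and Swamy~\cite{BBS} showed that flows alone do not determine optimal tolls, and that polynomially many queries suffice once the total latency is reported too. Their algorithm evaluates the total latency at $\tilde O((mk)^7\log(U/\epsilon))$ flows, and it induces each of them by a separate run of the ellipsoid algorithm of~\cite{BLSS}. We improve this as follows.

\begin{itemize}
\item On every network, $O(m\log(\rho\log U))$ queries determine latency functions equivalent to $l^*$, and hence tolls of any accuracy. For a single commodity $O(m)$ queries suffice. The oracle need only be $U^{-O(1)}$-accurate (Theorem~\ref{thm:main}).
\item Finding near-optimal tolls can require $\Omega(m\log D/\log m)$ queries, and finding equivalent latency functions can require $\Omega(m\log D)$. For a single commodity and a $U^{-O(1)}$-accurate oracle, $\Omega(m)$ queries are required (Theorem~\ref{thm:lower}).
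\item For linear latencies on acyclic networks, $O(m+m\log(D\log U)/\log m)$ exact queries give optimal tolls (Theorem~\ref{thm:linear}).
\end{itemize}

Thus, when $D\ge m^6$ and $\log U\le D^{O(1)}$, the query complexity of finding equivalent latency functions is $\Theta(m\log D)$, and that of finding optimal tolls for linear latencies on acyclic networks is $\Theta(m\log D/\log m)$. For optimal tolls in general, a gap of $\log m$ remains. The algorithm of Theorem~\ref{thm:main} runs in polynomial time on acyclic networks. For networks with cycles, and in Theorem~\ref{thm:linear}, we bound only the number of queries.

Independently of~\cite{BBS}, Roth, Ullman and Wu~\cite{RUW} gave a similar two-level algorithm with polynomial query complexity, which also covers latency functions that are not polynomials. Cui, Fazel and Du~\cite{CFD} use $O(m^2\beta/\epsilon)$ queries for $\beta$-smooth latencies, in a model where tolls may depend on the load and every edge latency is observed. For the different problem of inducing a given flow, \cite{BLSS} prove an $\Omega(m)$ lower bound. For linear latencies they also give a near-linear upper bound on series-parallel networks, and $\tilde O(m^2)$ for a single commodity. The factor $1/\log m$ in our bounds has a precedent in the biased binary search of Zhang and Conitzer~\cite{ZC}, which learns a buyer's values from purchases at posted prices.

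\section{Computing Optimal Tolls}

\subsection{Lower bounds for observations of equilibrium flow and total latency}

We begin with the limits of the model. The main obstacle is that a large commodity can hide the narrow range of tolls in which a small commodity splits its flow.

For an integer $M$ and $\alpha\in[1,2]$, a \emph{link with parameter $\alpha$} is a path of two edges with latencies $(3-\alpha)x$ and $\alpha x+2M(2-\alpha)$, in this order. It comes with a commodity of demand $M$ from its middle node to its last node, which has no choice of route. If $y$ units of other traffic cross the link, then
\begin{equation}\label{eq:link}
\text{their delay is } 3y+(4-\alpha)M,\quad\text{and the link's total latency is } 3y^2+4My+(4-\alpha)M^2 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large and let $U\ge 2mD$ be even. Consider games with at most $m$ edges, total demand at most $D$, and standard linear latencies. A randomized algorithm that succeeds with probability at least $1/2$ needs, in the worst case,
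\begin{enumerate}
\item[(a)] $\Omega(m\log D/\log m)$ exact queries to find $m^{-2}$-optimal tolls, if $D\ge m^6$, even on acyclic networks;
\item[(b)] $\Omega(m\log D)$ exact queries to find equivalent latency functions, if $D\ge m^6$;
\item[(c)] $\Omega(m)$ queries to a $U^{-c}$-accurate oracle to find $U^{-3}$-optimal tolls, for any constant $c>0$, even if $k=D=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each part uses a finite family of games on one network. By averaging, it suffices to consider a deterministic algorithm that makes $T$ queries and succeeds on half of the family. The arguments remain valid if the oracle reports the flow of each commodity separately.

\medskip\noindent(a) Let $N=\lfloor m/2\rfloor$, $M=\lfloor (D-1)/N\rfloor$ and $q=\lfloor M/8\rfloor$. Then $q\ge N^5$ and $\log q=\Omega(\log D)$. Let $\gamma\in[7/M,8/M]$ be a multiple of $1/U$. For $z\in\{0,\dots,q-1\}^N$, connect $s$ to $t$ by $N$ parallel links with parameters $1+\gamma z_i$, and add a commodity of demand $1$ from $s$ to $t$. Let $y_i$ be its flow on link $i$, and call the link \emph{used} if $y_i>0$.

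By~\eqref{eq:link}, the total latency is $3\sum_i y_i^2$ plus a term that depends only on $\sum_i z_i$. Leaving a link unused therefore loses at least $3/(N-1)-3/N>m^{-2}$. Regard the output as query number $T'=T+1$. If the algorithm succeeds, the answer to this query uses every link.

Suppose that links $i$ and $j$, with total tolls $\tau_i$ and $\tau_j$, are used in the same answer. Their tolled delays are equal, so
\[
|\tau_i-\tau_j-M\gamma(z_i-z_j)|\le 3 .
\]
As $M\gamma\ge7$, the tolls then determine $z_i-z_j$. Start with every link in a block of its own, and merge two blocks whenever an answer uses a link from each. A successful run has $N-1$ merges. Describe such a run by the sum $\sum_i z_i$, by one used link for each query, and by the query number and a responsible pair of links for each merge.

This description determines $z$, because we can replay the run. Given the earlier answers, we know the current tolls, so the merges give all differences $z_i-z_j$ within each current block. The block of the named link contains all the used links. The flow is thus the equilibrium of the game restricted to that block, which depends only on the tolls and these differences. The total latency follows from the flow and $\sum_i z_i$. At the end we know all differences and the sum. Hence
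\[
q^N/2\le Nq\cdot N^{T'}\cdot (N^2T')^N .
\]
If $T'>N\log q$ we are done. Otherwise $N^2T'\le q^{3/5}\log q\le q^{3/4}$, so $N^{T'+1}\ge q^{N/4-1}/2$, which gives the bound.

\medskip\noindent(b) Let $N=\lfloor m/3\rfloor$, $M=\lfloor D/N\rfloor-1$ and $q=\lfloor M/(16N^2)\rfloor$. Again $\log q=\Omega(\log D)$. Let $\gamma\in[7N^2/M,8N^2/M]$ be a multiple of $1/U$, so that $\gamma q\le1/2$. Take $z_1,\dots,z_{N-1}\in\{0,\dots,q-1\}$ and $z_0=z_N=0$. The network is a ring on nodes $v_0=v_{N+1}=s$ and $v_1,\dots,v_N$. For $i=1,\dots,N$ it has a link from $v_{i-1}$ to $v_i$ with parameter $3/2+\gamma(z_i-z_{i-1})$, an edge from $v_{i+1}$ to $v_i$ with latency $x$, and a commodity of demand $1$ from $s$ to $v_i$. The parameters have a fixed sum, so the flow determines the total latency.

There are two simple paths from $s$ to $v_i$, a forward path along the links and a backward path. By~\eqref{eq:link}, the tolled delay of the first minus that of the second is
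\[
g_i-M\gamma z_i+e_i .
\]
Here $g_i$ is $5Mi/2$ plus the difference of the tolls, and $e_i$ depends only on the flow, with $|e_i|\le3N^2\le M/2$. If $g_i\notin[-M/2,M]$, the sign of this expression is the sign of $g_i$, whatever $z$ is. Tolls are nonnegative, so $g_{i+1}-g_i\ge5M/2$. The query therefore fixes the routes of all commodities but at most one, say the one to $v_i$.

That commodity goes forward, goes backward, or splits. If its two paths tie, then $|g_i-M\gamma z_i|\le3N^2$. This determines $z_i$, and then also the split, since $e_i$ increases strictly with the forward share. So each query has at most three possible answers.

Finally, no two games in the family are equivalent. If $z_i\ne z_i'$, choose tolls on the two edges leaving $s$ so that the commodity to $v_i$ splits under $z$. Were the same loads an equilibrium under $z'$, traffic from $s$ would enter $v_i$ from both sides. The two paths would then tie, forcing $z'_i=z_i$. Hence $3^T\ge q^{N-1}/2$.

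\medskip\noindent(c) We use a strictly increasing version of the two-edge example in~\cite{BBS}. Place $N=\lfloor m/2\rfloor$ pairs of parallel edges in series. Pair $i$ has latencies $(1+\theta_i)x$ and $(1-\theta_i)x+\theta_i$, where $\theta_i\in[0,1/2]$ is a multiple of $1/U$. If the first edge carries $x_i$, the two latencies differ by $2x_i-1$. So the equilibrium under any tolls is independent of $\theta$.

The total latency is $\sum_i\bigl(x_i^2+(1-x_i)^2+\theta_ix_i\bigr)\le U$, and it exceeds its minimum by $2\sum_i(x_i-1/2+\theta_i/4)^2$. For any flow and any two distinct vectors $\theta$, one of the two excesses is at least $1/(32U^2)>U^{-3}$. Thus each output is correct for at most one $\theta$. An oracle that rounds the total latency to a multiple of $U^{-c}$ has at most $U^{c+2}$ answers to each query. Hence $U^{(c+2)T}\ge (U/2)^N/2$.
\end{proof}

\subsection{Optimal tolls from observations on low-dimensional faces}

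Our algorithm does not search for the optimal flow. It uses large tolls to confine the equilibrium to a face of $P$ of dimension at most $r$, and there it recovers the potential $\Phi$ and the total latency exactly. Each such face yields a new linear equation in the $m(r+1)$ unknown coefficients, so only $O(m)$ faces are visited. The difficulty is to steer the equilibrium into the relative interior of a face. We show that this is cheap once the boundary of the face has been learned.

Let $A$ be the set of real coefficient vectors $a\in[0,U]^{m(r+1)}$ whose linear coefficients are at least $1/U$. For any $a\in\R^{m(r+1)}$, write $l_a$, $\Phi_a$ and $C_a$ for the vector of latencies, the potential and the total latency. These are linear in $a$, and are polynomials of degree at most $r+1$ in the flow. For $a\in A$, the function $\Phi_a$ is $(1/U)$-strongly convex on $\R^E_+$. We omit the subscript for the true vector $a^*$. The vertices of $P$ are integer points of $[0,D]^E$. For a face $F$, we write $\partial F$ for its relative boundary and $\lin F$ for the linear space parallel to $\aff F$.

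\paragraph*{Confining the equilibrium to a face.}
Call a face of $P$ \emph{accessible} if it equals $F_w=\arg\min_{x\in P}w\cdot x$ for some strictly positive $w$. For a face $F$ and a vector $\sigma\in\R^E$ of arbitrary signs, define
\[
x_F(\sigma)=\arg\min_{x\in F}\ \Phi(x)+\sigma\cdot x .
\]
By strong convexity, $x_F$ is $U$-Lipschitz in the Euclidean norm.

\begin{lemma}\label{lem:faces}
\begin{enumerate}
\item[(a)] Every nonempty face of an accessible face is accessible. If $G$ is acyclic, then $P$ is accessible.
\item[(b)] The union $Z$ of the accessible faces is connected. It contains $\eqf(l_a,\tau)$ for all $a\in A$ and $\tau\ge0$.
\item[(c)] Given an accessible face $F$ and $\sigma\in\R^E$, one can find, without queries, tolls $\tau\ge0$ that induce $x_F(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The face of $F_w$ that minimizes $u\cdot x$ is $F_{Mw+u}$ for large $M$. If $G$ is acyclic, number its nodes in topological order, and let $w_e$ be the number of the head of $e$ minus that of its tail. Then $w>0$ and $w\cdot x$ is constant on $P$.

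(b) We have $F_{w'}\subseteq F_w$ for all $w'$ near $w$. So the component of $Z$ containing $F_w$ is a locally constant function of $w>0$, and is therefore constant. Now let $x=\eqf(l_a,\tau)$. The function that $x$ minimizes is strictly increasing in every coordinate, so $x$ is the only feasible point of the linear program $\min\{\mathbf 1\cdot y: y\in P,\ y\le x\}$. If $\mu\ge0$ are optimal multipliers for the constraints $y\le x$, then $x\in F_{\mathbf 1+\mu}$.

(c) Write $F=F_w$ with $w$ positive and integral. Let $\tau=\sigma+Mw\ge 0$, where $M=mD(\|\sigma\|_\infty+(r+1)UD^r)$, and let $x=x_F(\sigma)$. It suffices to show that $(l(x)+\tau)\cdot(v-x)\ge0$ for every vertex $v$ of $P$. For $v\in F$ this is the optimality condition of $x$. For $v\notin F$, integrality gives $w\cdot(v-x)\ge1$, while $|(l(x)+\sigma)\cdot(v-x)|\le M$.
\end{proof}

We may thus speak of querying $x_F(\sigma)$. Say that $\sigma$ is \emph{interior} for $F$ if $x_F(\sigma)$ has distance at least $U^{-c_0}$ from $\partial F$. The constant $c_0=c_0(r)$ is chosen large enough for Lemmas~\ref{lem:segment} and~\ref{lem:higher} below.

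We use the following coordinates on a face $F$ of dimension $p$, where $1\le p\le r$. Take affinely independent vertices $v,v_1,\dots,v_p$ of $F$, let $L$ have columns $v_j-v$, and write $x=v+Ly$. The matrix $L^{\top}L$ is integral and positive definite, with entries at most $mD^2$. Its determinant is at least $1$, so the singular values of $L$ lie between $U^{-O(1)}$ and $U^{O(1)}$.

\paragraph*{Reaching the interior of a face.}
The algorithm maintains an affine subspace $S\ni a^*$ of $\R^{m(r+1)}$, given by rational equations. Call a face $F$ \emph{known} if, for every $\delta\in S-S$, the function $C_\delta$ vanishes on $F$ and $\Phi_\delta$ is constant on $F$. In particular, the value of $C$ at a known vertex can be computed from $S$.

\begin{lemma}\label{lem:segment}
Let $F=[v,v']$ be an accessible face of dimension one whose two vertices are known. An interior vector for $F$ can be found with $O(\log(\rho\log U))$ queries to a $U^{-O(1)}$-accurate oracle, using only the flows in the answers. If $k=1$, no queries are needed.
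\end{lemma}

\begin{proof}
Let $u=v'-v$. The face $F$ is a sum of faces of the $k$ summands of $P$, and each of these is a point or a segment parallel to $u$. So $u=\sum_i d_i(\chi_{Q_i'}-\chi_{Q_i})$ for paths $Q_i,Q'_i$, where every term is a nonnegative multiple of $u$. There is no cancellation, and therefore $|u_e|\ge\min_i d_i$ whenever $u_e\ne0$.

Let $\phi(y)=\Phi(v+yu)$ for $y\in[0,1]$, and let $\beta=U^{O(1)}$ be an a priori upper bound on $\phi''$. For $\sigma=-tu/\|u\|^2$ we have $x_F(\sigma)=v+y(t)u$, where $y(t)$ minimizes $\phi(y)-ty$ on $[0,1]$. The function $y(t)$ is nondecreasing, and $\phi'(y(t))=t$ for $t$ in the window $[\phi'(0),\phi'(1)]$. With $\Delta_e=l_e(v'_e)-l_e(v_e)$, this window has length
\[
\kappa=\sum_e|u_e|\,|\Delta_e|\in[1/U,\beta].
\]
We know the number $t_0=C(v')-C(v)$, and
\begin{equation}\label{eq:anchor}
t_0-\phi'(0)=\sum_e v'_e\Delta_e,\qquad\text{so}\qquad |t_0-\phi'(0)|\le D\sum_e|\Delta_e|\le\rho\kappa .
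\end{equation}
Thus the window lies within $O(\rho)$ times its own length of a known point, and it can be located by a search in floating-point arithmetic. Let $I$ be the least power of two with $I\ge16\rho$, and let
\[
\mathcal T=\{\,t_0+i\,2^j/(4U)\ :\ i,j\in\mathbb Z,\ |i|\le I,\ 0\le j\le\log_2(U\beta)\,\}.
\]
Then $|\mathcal T|=O(\rho\log U)$. For $j=\lfloor\log_2(U\kappa)\rfloor$, the step $2^j/(4U)$ lies in $(\kappa/8,\kappa/4]$. The middle half of the window has length $\kappa/2$ and is within $2\rho\kappa$ of $t_0$, so it contains some $t^*\in\mathcal T$. With $\mu=1/(12U\beta)$ we get $y(t^*)\in[3\mu,1-3\mu]$.

Run a binary search on $\mathcal T$. A query at $t$ gives an estimate $\tilde y$ of $y(t)$ with error at most $\mu$. If $\tilde y<2\mu$ then $t<t^*$, and if $\tilde y>1-2\mu$ then $t>t^*$. Otherwise $y(t)\in[\mu,1-\mu]$, and we stop. The search never discards $t^*$, so it stops within $O(\log|\mathcal T|)$ queries. It takes polynomial time, since floating-point numbers can be indexed in sorted order without listing them.

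If $k=1$, then $v=D\chi_Q$ and $v'=D\chi_{Q'}$ for distinct simple paths, neither of which contains the other. By~\eqref{eq:anchor}, $t_0-\phi'(0)=D\sum_{e\in Q'\setminus Q}|\Delta_e|$ and $\phi'(1)-t_0=D\sum_{e\in Q\setminus Q'}|\Delta_e|$. Both are at least $1/U$, so $y(t_0)\in[\mu,1-\mu]$.
\end{proof}

In higher dimensions no search is needed.

\begin{lemma}\label{lem:higher}
Let $F$ be a face of dimension $p\ge2$.
\begin{enumerate}
\item[(a)] If $F$ has $r+2$ known facets, then $F$ is known.
\item[(b)] If $F$ is not known but all its facets are, then $p\le r$, and an interior vector for $F$ can be found by solving a linear program, without queries.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta\in S-S$, and take three or more known facets of $F$. They span distinct hyperplanes of $\aff F$. On each of these hyperplanes, the polynomial $C_\delta$ is zero and the polynomial $\Phi_\delta$ is constant. No three facets of a polytope are parallel, so any two of the hyperplanes either meet or both meet a third. Hence the constants agree. A polynomial of degree at most $r+1$ that vanishes on $r+2$ distinct hyperplanes is zero. This proves (a).

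In (b), part (a) shows that $F$ has at most $r+1$ facets, so $p\le r$. It has at least three facets, so $\Phi_\delta$ is constant on $\partial F$ for every $\delta\in S-S$. Let $z$ be the average of the vertices $v,v_1,\dots,v_p$. By the bound on the singular values of $L$, its distance from $\partial F$ is at least $U^{-O(1)}$. Choose
\[
\hat a\in\arg\max_{a\in S\cap A}\ \Phi_a(z)-\Phi_a(v),\qquad \sigma=-l_{\hat a}(z).
\]
Let $x\in\partial F$. Then $\Phi(x)-\Phi(v)=\Phi_{\hat a}(x)-\Phi_{\hat a}(v)$. Also $\Phi(z)-\Phi(v)\le\Phi_{\hat a}(z)-\Phi_{\hat a}(v)$, because $a^*\in S\cap A$. Subtracting, and using the strong convexity of $\Phi_{\hat a}$,
\[
\Phi(x)-\Phi(z)+\sigma\cdot(x-z)\ \ge\ \Phi_{\hat a}(x)-\Phi_{\hat a}(z)-l_{\hat a}(z)\cdot(x-z)\ \ge\ \frac{\|x-z\|^2}{2U}.
\]
So everywhere on $\partial F$, the function $\Phi(x)+\sigma\cdot x$ exceeds its minimum over $F$ by at least $U^{-O(1)}$. It is $U^{O(1)}$-Lipschitz on $F$, so its minimizer has distance at least $U^{-O(1)}$ from $\partial F$.
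\end{proof}

\paragraph*{Learning a face.}
Once the equilibrium is in the interior, we can interpolate. Rounding then removes the errors of the oracle, so they do not accumulate from one face to the next.

\begin{lemma}\label{lem:interp}
Let $F$ be an accessible face of dimension $p$, where $1\le p\le r$, and let $\sigma$ be interior for $F$. Then $(r+2)^p$ queries to a $U^{-O(1)}$-accurate oracle determine $C$ on $F$ exactly, and $\Phi$ on $F$ up to an additive constant.
\end{lemma}

\begin{proof}
Let $\phi(y)=\Phi(v+Ly)$ and $\psi(y)=C(v+Ly)$. The function $\psi$ and the components of $\nabla\phi=L^\top l(v+Ly)$ are polynomials of degree at most $r+1$. Their coefficients are multiples of $1/U$ of size $U^{O(1)}$. On $F$, the eigenvalues of $\nabla^2\phi$ lie between $U^{-O(1)}$ and $U^{O(1)}$.

Let $h=U^{-c_1}$ and let the oracle have accuracy $\eta=U^{-c_2}\le h^2$. We choose first $c_1$ and then $c_2$ sufficiently large. For each $z$ in the grid $\{0,\dots,r+1\}^p$, query $x_F(\sigma_z)=v+Ly_z$, where
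\[
\sigma_z=\sigma-hL(L^\top L)^{-1}z .
\]
Since $x_F$ is $U$-Lipschitz, $\|y_z-y_0\|\le hU^{O(1)}$, and all these flows lie in the relative interior of $F$. Hence we know the gradients exactly:
\[
\nabla\phi(y_z)=-L^\top\sigma_z=\nabla\phi(y_0)+hz .
\]
The answers give $\psi(y_z)$ to within $\eta$, and points $\tilde y_z$ within $\eta U^{O(1)}$ of $y_z$.

For the analysis, consider the affine coordinates $\xi(y)=\nabla^2\phi(y_0)(y-y_0)/h$. Taylor's theorem applied to $\nabla\phi$ gives $\|\xi(\tilde y_z)-z\|\le hU^{O(1)}$. A polynomial of degree at most $r+1$ that vanishes on the grid is zero. So the coefficients of any polynomial of that degree are at most $O(1)$ times its largest absolute value on the grid. This remains true if the grid points are moved by less than a small constant depending on $r$. Returning to the coordinates $y$, every polynomial $g$ of degree at most $r+1$ has coefficients of size at most
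\begin{equation}\label{eq:cond}
U^{O(1)}h^{-(r+1)}\max_z|g(\tilde y_z)| .
\end{equation}

Now fit polynomials of degree at most $r+1$, by least squares at the points $\tilde y_z$, to the data for $\psi$ and for each component of $\nabla\phi$. The true polynomials have residuals at most $\eta U^{O(1)}$, and hence so do the fitted ones. Apply~\eqref{eq:cond} to their differences. For large $c_2$, every fitted coefficient is within less than $1/(2U)$ of the true one, and rounding recovers it.
\end{proof}

Combining the lemmas gives our main result.

\begin{theorem}\label{thm:main}
There are a constant $c=c(r)$ and a deterministic algorithm with the following properties. Given any multicommodity network and a $U^{-c}$-accurate oracle, it finds latency functions equivalent to $l^*$ using
\[
O\bigl(m\log(\rho\log U)\bigr)
\]
queries, and using $O(m)$ queries if $k=1$. It reads the total latency in only $O(m)$ of the answers. If $G$ is acyclic, it runs in polynomial time.

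From its output, with no further queries, $\epsilon$-optimal tolls can be computed for any $\epsilon>0$ in time polynomial in the input size and $\log(1/\epsilon)$. If $r=1$, optimal tolls can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
Start with $S=\R^{m(r+1)}$. While some accessible face is not known, choose an inclusion-minimal such face $F$. By Lemma~\ref{lem:faces}(a), all its proper faces are known.
\begin{enumerate}
\item If $F$ is a vertex $v$, query it. Round the reported total latency to a multiple of $1/U$ to obtain $C(v)$, and add the equation $C_a(v)=C(v)$ to the description of $S$.
\item Otherwise $1\le\dim F\le r$. Find an interior vector by Lemma~\ref{lem:segment} or Lemma~\ref{lem:higher}(b), and apply Lemma~\ref{lem:interp}. Add the linear equations in $a$ stating that $C_a(v+Ly)=\psi(y)$ and $L^\top l_a(v+Ly)=\nabla\phi(y)$ as polynomials in $y$.
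\end{enumerate}
In both cases $a^*$ stays in $S$ and $F$ becomes known, so $\dim S$ decreases. There are thus at most $m(r+1)$ rounds. Each round makes $O(1)$ queries apart from the binary search of Lemma~\ref{lem:segment}, which uses only flows and is absent when $k=1$. This proves the query bounds.

When all accessible faces are known, output $l_{\hat a}$ for a vertex $\hat a$ of the polytope $S\cap A$. The function $\Phi_{\hat a}-\Phi$ is continuous and takes finitely many values on the connected set $Z$, so it is constant there. Moreover $C_{\hat a}=C$ on $Z$. For any $\tau\ge0$, both $\eqf(l_{\hat a},\tau)$ and $\eqf(l^*,\tau)$ lie in $Z$, so each is the unique minimizer of $\Phi(x)+\tau\cdot x$ over $Z$. They therefore coincide and have the same total latency. Thus $l_{\hat a}$ is equivalent to $l^*$.

It follows that the marginal-cost tolls of $l_{\hat a}$ are optimal for $l^*$. The equations of $S$ have coefficients of $O(\log U)$ bits, so $\hat a$ has polynomial size. The minimizer of the strongly convex function $C_{\hat a}$ over multicommodity flows can be approximated to any number of bits in polynomial time by the ellipsoid method~\cite{GLS}. The maps from a flow to its marginal-cost tolls, from tolls to the equilibrium, and from a flow to its total latency are all $U^{O(1)}$-Lipschitz. So $O(\log(U/\epsilon))$ bits give $\epsilon$-optimal tolls. For $r=1$ the minimization is a convex quadratic program, which can be solved exactly in polynomial time~\cite{KTK}.

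It remains to find $F$ in polynomial time when $G$ is acyclic. In this case every face is accessible, and linear functions can be optimized over any face by lexicographic shortest-path computations. By the equivalence of optimization and separation for rational polytopes~\cite[Chapter 6]{GLS}, we can compute in polynomial time a maximal affinely independent set of vertices of a face $F$. Given a point of $\aff F$, we can also either confirm that it lies in $F$ or find a facet of $F$ whose inequality it violates. To test whether $F$ is known, substitute a parametrization of $\aff F$ into $C_\delta$ and $\Phi_\delta$, for $\delta$ in a basis of $S-S$, and inspect the $m^{O(1)}$ coefficients.

We can list $r+2$ facets of $F$, or all of them if there are fewer. Indeed, suppose that at most $r+1$ have been found, and let $R\subseteq\aff F$ be the polyhedron that they define. If $R$ is unbounded, take a point of $R$ outside $[0,D]^E$. If $R$ is bounded, it has $O(1)$ vertices, and either one of them is outside $F$ or $R=F$. A point of $R\setminus F$ yields a new facet.

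If $P$ is known, the algorithm is finished. Otherwise start from $F=P$ and repeatedly pass to a listed facet that is not known. By Lemma~\ref{lem:higher}(a), this descent can stop only at a vertex or at a face whose facets have all been listed and are known. That face is minimal. There are at most $m$ steps, and each adds polynomially many bits to the vector $w$ with $F=F_w$. All the other computations are linear algebra and linear programming on numbers of polynomial size.
\end{proof}

\subsection{Optimal tolls from fewer observations when latencies are linear}

A binary search gains one bit per query, whereas Theorem~\ref{thm:lower}(a) leaves room for $\log m$ bits. We now attain that rate for linear latencies on acyclic networks. As in the halving algorithm~\cite{Lit}, we keep a finite set of hypotheses and discard those that predict an answer wrongly. The next lemma, proved by a fixed-point argument of the Knaster--Kuratowski--Mazurkiewicz type, supplies a query on which few hypotheses agree.

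\begin{lemma}\label{lem:balance}
Let $F$ be a polytope of dimension $p\ge1$, and let $(g_h)_{h\in H}$ be a nonempty finite family of real functions on its vertices. There is a vector $\sigma$ such that no vertex is the unique minimizer of $g_h(v)+\sigma\cdot v$ for more than $|H|/(p+1)$ indices $h$.
\end{lemma}

\begin{proof}
Identify $\aff F$ with $\R^p$. Let $O_v$ be the open set of vectors $\sigma$ for which the vertex $v$ is the unique minimizer for more than $|H|/(p+1)$ indices. Each $\sigma$ lies in at most $p$ of these sets. Suppose that they cover $\R^p$. Take a partition of unity $(\lambda_v)$ subordinate to the cover, and let $\Psi(\sigma)=\sum_v\lambda_v(\sigma)v$. The image of $\Psi$ lies in finitely many polytopes of dimension at most $p-1$, so it misses some interior point $z$ of $F$.

The functions $g_h$ are bounded, so there is a constant $B$ such that $\sigma\cdot v\le\min_{x\in F}\sigma\cdot x+B$ whenever $\sigma\in O_v$. If $F$ contains the ball of radius $\delta$ about $z$, this gives $\sigma\cdot(\Psi(\sigma)-z)\le B-\delta\|\sigma\|$. The continuous vector field $\Psi-z$ therefore points inward on a large sphere. By Brouwer's theorem it has a zero, which is a contradiction.
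\end{proof}

For rational data, the suitable vectors $\sigma$ form a union of cells of a rational hyperplane arrangement, so $\sigma$ can be taken rational.

\begin{theorem}\label{thm:linear}
If $G$ is acyclic and $r=1$, a deterministic algorithm finds optimal tolls with
\[
O\left(m+\frac{m\log(D\log U)}{\log m}\right)
\]
exact queries.
\end{theorem}

\begin{proof}
Write $l^*_e(x)=\alpha_ex+b_e$. Then
\begin{equation}\label{eq:linear}
2\Phi(x)=C(x)+b\cdot x ,
\end{equation}
so $x_P(-b/2)$ minimizes the total latency. (The vector $-b/2$ is the demand-independent optimal toll of~\cite{CKS}.) All faces of $P$ are accessible. By Lemma~\ref{lem:faces}(c), it therefore suffices to learn $b\cdot u$ for all $u\in\lin P$. We maintain a subspace $Y\subseteq\lin P$ on which this functional has been learned, starting from $Y=\{0\}$. First we query vertices that are not known until none remains. This takes at most $2m$ queries and gives $C$ at every vertex.

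\emph{Choosing a face.} Let $p=\dim P-\dim Y\ge1$. There is a face $F$ of dimension $p$ with $\lin F\cap Y=\{0\}$. To see this, project $P$ along $Y$. The image has dimension $p$, so it has a point outside the images of all faces of dimension less than $p$. Let $x$ be a vertex of the fibre over this point, and let $F$ be the smallest face of $P$ containing $x$. Then $\dim F\ge p$. Since $x$ is a vertex of the fibre and lies in the relative interior of $F$, we have $\lin F\cap Y=\{0\}$, and so $\dim F=p$.

\emph{An answer that is not a vertex enlarges $Y$.} Suppose that $x=x_F(\sigma)$ lies in the relative interior of a face $F'\subseteq F$ of positive dimension. Add a small nonzero vector of $\lin F'$ to $\sigma$ to obtain $\sigma'$, and query $x'=x_{F'}(\sigma')$. Since $x_{F'}$ is $U$-Lipschitz, we can ensure that $x'$ also lies in the relative interior of $F'$. Then $\nabla\Phi(x)+\sigma$ and $\nabla\Phi(x')+\sigma'$ are both orthogonal to $\lin F'$, and in particular $x'\ne x$. The trapezoid rule is exact for the gradient of a quadratic, so~\eqref{eq:linear} gives
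\[
b\cdot(x'-x)=-(\sigma+\sigma')\cdot(x'-x)-C(x')+C(x).
\]
We know the right-hand side, and $x'-x\notin Y$. So we can add $x'-x$ to $Y$.

\emph{An answer that is a vertex eliminates hypotheses.} Initially, let $H$ consist of all $h\in[1/U,U]^E$ whose entries have the form $(1+\frac1{4D})^j/U$ with $j$ an integer. Then $\log|H|=O(m\log(D\log U))$, and some $h^*\in H$ satisfies $|h^*_e-\alpha_e|\le\alpha_e/(4D)$ for all $e$. For each vertex $v$ we can compute
\[
g_h(v)=C(v)-\tfrac12\sum_eh_ev_e^2=\Phi(v)+\tfrac12\sum_e(\alpha_e-h_e)v_e^2 .
\]
We claim that if $x_F(\sigma)$ is a vertex $v$, then $v$ is the unique minimizer of $g_{h^*}(v')+\sigma\cdot v'$ over the vertices $v'$ of $F$. Let $v'\ne v$ be such a vertex, and let $u=v'-v$. Optimality of $v$ gives
\[
\Phi(v')-\Phi(v)+\sigma\cdot u\ge\tfrac12\sum_e\alpha_eu_e^2>0 .
\]
Replacing $\Phi$ by $g_{h^*}$ changes the left-hand side by at most
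\[
\tfrac12\sum_e\frac{\alpha_e}{4D}\cdot 2D\,|u_e|\le\tfrac14\sum_e\alpha_eu_e^2 ,
\]
because $u$ is integral. This proves the claim.

\emph{The algorithm.} While $p>\sqrt m$, choose $F$ as above, take $\sigma$ from Lemma~\ref{lem:balance}, and query $x_F(\sigma)$. If the answer is not a vertex, enlarge $Y$ with one more query. This happens at most $m$ times. If the answer is a vertex $v$, keep only those $h\in H$ for which $v$ is the unique minimizer. This divides $|H|$ by more than $\sqrt m$ and never removes $h^*$. Over the whole run it therefore happens $O(m\log(D\log U)/\log m)$ times.

Once $p\le\sqrt m$, apply Lemma~\ref{lem:segment} to a one-dimensional face of $F$ to obtain an answer that is not a vertex. Enlarge $Y$, choose a new $F$, and repeat until $Y=\lin P$. This last stage makes $O(\sqrt m\log(D\log U))$ queries, which is within the stated bound.
\end{proof}

\end{document}
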